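# Learning Controlled Stochastic Differential Equations from Subpolynomially Many Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many experiments are needed to predict the law of an unknown controlled stochastic differential equation (SDE)
$$dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t$$
under every measurable control with values in a cube. For autonomous, control-affine, uniformly elliptic systems, each such law is within $\varepsilon$ in total variation of a linear combination of the laws in $\varepsilon^{-o(1)}$ fixed experiments. The experiments and the weights do not depend on the system, and the drift need only be bounded and measurable. When the control acts on the drift and the diffusion is Lipschitz, the optimal number of experiments in every dimension $n\ge2$ is
$$\exp\Big((4+o(1))\,\frac{L\log\log L}{\log L}\Big),\qquad L=\log\frac1\varepsilon .$$
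As a consequence, expected costs, CVaR and optimal open-loop controls can be learned from $N$ trajectory endpoints at the rate $N^{-1/2+o(1)}$, uniformly over all controls. For Langevin dynamics with a warm start, the constants are also independent of the state dimension. For coefficients that depend smoothly and nonlinearly on time and control, we obtain polynomial rates whose exponents do not depend on the state dimension.

## 1 Introduction

Models of controlled systems are learned in order to evaluate inputs that have not been tried. An optimizer may propose any admissible input, so the model has to be accurate for all of them. We consider controlled SDEs
$$dX(t)=b(t,X(t),u(t))\,dt+\sigma(t,X(t),u(t))\,dW(t),\qquad X(0)\sim\mu,\tag{1}$$
where $X(t)\in\mathbb R^n$, $u(t)\in\mathbb R^d$, and $b$, $a=\sigma\sigma^\top$ and $\mu$ are unknown.

Brogat-Motte, Bonalli and Rudi (2024) proposed to judge such a model by the densities it produces, uniformly over controls. For an $m$-dimensional family of smooth controls, they obtain from $K$ sampled controls an error of essentially $K^{-\nu/\max(m,n+1)+1/2}$. Their coefficients have Sobolev order above $2\nu+2+(n+d+1)/2$, and accurate density estimates are assumed. This bound suggests two curses of dimensionality, one in $m$ and one in $n$. It gives no information on the set of all controls, where $m=\infty$.

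We show that neither dimension has to enter the exponent. The densities of all systems in a class lie close to one small linear space of functions of the control.

**Contributions.** For autonomous control-affine systems, including those with controlled diffusion, we construct such a space of dimension $\varepsilon^{-o(1)}$. For control in the drift we prove matching lower bounds. These give the exact asymptotics of the logarithm of the number of experiments (Theorem 4), and of the correction to the parametric number of trajectories when only costs are observed (Theorem 6).

We then give end-to-end rates for a least-squares estimator, uniform over all measurable controls, with guarantees for CVaR and risk-averse control (Theorem 7, Corollary 8). One trajectory per control, observed at one time, is enough. For control in the drift, the training controls may have arbitrarily small amplitude. We also treat coefficients with general smooth dependence on time and control.

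### 1.1 Related Work

**Controlled SDE estimation.** The estimator of Brogat-Motte et al. (2024) builds on the Fokker–Planck matching of Bonalli and Rudi (2025). Brogat-Motte, Rudi and Bonalli (2025) add safe exploration. They work with a finite-dimensional family of controls and a Sobolev density flow, and their rates depend on $m$ and $n$. Nüske et al. (2023) bound the sampling error of Koopman surrogates on a fixed dictionary. Yu and Li (2026) study when marginals identify the coefficients. We need no identifiability.

**Input–output representations.** For controllable linear systems, every trajectory is a linear combination of sufficiently exciting measured ones (Willems et al., 2005). Theorem 4 is an approximate analogue for the laws of nonlinear SDEs. Volterra approximation is classical (Boyd and Chua, 1985). Hanson et al. (2021) and Pan et al. (2024) study the complexity of smooth or fading-memory input–output maps. Opmeer (2010) proves fast decay of Hankel singular values for linear analytic systems, and Zuyev et al. (2024) bound the widths of bilinear reachable sets in terms of those of the control set. We are not aware of earlier subpolynomial bounds, or matching lower bounds, for controlled diffusions.

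**Tools.** The series we start from is Levi's parametrix (Friedman, 1964), derived in the manner of Bass and Perkins (2009). Keeping the largest terms of a holomorphic expansion is an idea from parametric PDEs (Cohen et al., 2011; Cohen and DeVore, 2016). The passage from features to experiments follows Kiefer and Wolfowitz (1960), Cohen et al. (2013) and Lattimore et al. (2020). Lower bounds through an inscribed ball are the classical Bernstein-width method.

### 1.2 Paper Organization

Section 2 defines experiments and the quantities to be bounded. Section 3 introduces the features and the estimator, and Section 4 states the guarantees. All proofs are in Appendix A.

## 2 Problem Setting

**Controls and experiments.** We normalize the horizon to $1$ and the set of control values to $V=[-1,1]^d$. Let $\mathcal H$ be the set of all Borel maps $[0,1]\to V$, with the $L^1$ topology. Fix $t_*\in(0,1]$. An *experiment* is a pair $z=(u,t)\in\mathcal Z\triangleq\mathcal H\times[t_*,1]$.

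**Densities and responses.** A *system* is a triple $S=(b,a,\mu)$. We write $X^z$ for the state at time $t$ under the control $u$, and $p_S(z)\in L^1(\mathbb R^n)$ for its density. A *cost* is a Borel function $f:\mathbb R^n\to[-1,1]$. Its *response* is $F_{S,f}(z)\triangleq\mathbb E f(X^z)$.

**Dataset.** For each of $K$ experiments $z_1,\dots,z_K$ we observe $Q\ge1$ independent copies $X_{k1},\dots,X_{kQ}$ of $X^{z_k}$. The total number of trajectories is $N=KQ$.

**Learning problem.** We want to predict the law of $X^z$ for every $z\in\mathcal Z$.

**Definition 1 (Universal formula).** A *universal formula* of size $K$ and accuracy $\varepsilon$ for a class $\mathcal C$ consists of experiments $z_1,\dots,z_K$ and functions $\alpha_k:\mathcal Z\to\mathbb R$ such that
$$\sup_{S\in\mathcal C}\ \sup_{z\in\mathcal Z}\Big\|p_S(z)-\sum_{k=1}^K\alpha_k(z)\,p_S(z_k)\Big\|_{L^1}\le\varepsilon .$$
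The least possible size is denoted by $K^*_{\mathcal C}(\varepsilon)$.

**Example 1 (The role of noise).** The reachable set of the deterministic system $\dot x_1=u$, $\dot x_{j+1}=x_j$ has nonempty interior in $\mathbb R^n$. Test a formula against the distance to the $K$ observed endpoints. This shows that, even for this single system and for Lipschitz costs, $K\gtrsim\varepsilon^{-n}$ is needed.

Throughout, for small $\varepsilon$,
$$L\triangleq\log\frac1\varepsilon,\qquad \ell(\varepsilon)\triangleq\frac{L\log\log L}{\log L}=o(L).$$

## 3 Proposed Method

The method has two steps. We build features of the experiment that serve all systems at once, and then regress the observations on them.

### 3.1 Model Classes and Universal Features

Fix $\Lambda\ge1$ and $\beta\in(0,1]$. Let $\mathbb B$ be the Banach space of pairs $c=(b,a)$ of Borel vector and symmetric matrix fields on $\mathbb R^n$, with norm
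$$\|c\|=\max\{\|b\|_\infty,\|a\|_\infty,[a]_\beta\},$$
where $[a]_\beta$ is the Hölder seminorm. Write $c(t,v)=(b(t,\cdot,v),a(t,\cdot,v))$.

**Assumption 1 (Boundedness and ellipticity).** For all $(t,x,v)$, we have $\|c(t,v)\|\le\Lambda$ and $a(t,x,v)\succeq\Lambda^{-1}I_n$. The law $\mu$ is arbitrary.

Under this assumption, (1) has a unique weak solution (Stroock and Varadhan, 1979, Theorem 7.2.1).

**Assumption 2 (Autonomous control-affine dynamics).** $c(t,v)=c_0+\sum_{j=1}^dv_jc_j$.

**Assumption 3 (Smoothness in time and control).** For an integer $s\ge1$, the map $c:[0,1]\times V\to\mathbb B$ is $C^s$, with derivatives up to order $s$ bounded by $\Lambda$.

We consider four classes.

- $\mathcal A$ consists of the systems satisfying Assumptions 1 and 2.
- $\mathcal A_0$ is the subclass with $\beta=1$ in which $a$ does not depend on the control.
- $\mathcal S_s$ consists of the systems satisfying Assumptions 1 and 3.
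- $\mathcal L$ consists of the Langevin systems $dX=(-\nabla\Phi(X)+b(X,u))\,dt+\sqrt2\,dW$, **in all dimensions together**. Here $b$ is Borel, affine in the control, and $|b|\le\Lambda$. The measure $\pi=e^{-\Phi}dx$ is a probability, and $\|d\mu/d\pi\|_{L^2(\pi)}\le\Lambda$. The potential $\Phi$ is smooth with bounded derivatives of order at least two, but no uniform bound on them is imposed.

Dependence on finitely many known functions of the control, such as $(\cos u,\sin u)$, reduces to the affine case. Set
$$\kappa\triangleq4\ \text{ for }\mathcal A_0\text{ and }\mathcal L,\qquad \kappa\triangleq2(d+2)/\beta\ \text{ for }\mathcal A .$$
Constants and $o(1)$ terms may depend on the class, on $t_*$, and on the exponent $r$ below. For $\mathcal L$ they therefore depend only on $(d,\Lambda,t_*)$.

**Lemma 2 (Universal features).** For each of the four classes and each $\varepsilon>0$, there is a space $E_\varepsilon$ of bounded measurable functions on $\mathcal Z$, of finite dimension $D=D(\varepsilon)$, with the following property. For every system $S$ in the class, some $q_S\in E_\varepsilon\otimes L^1$ satisfies
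$$\sup_{z\in\mathcal Z}\|p_S(z)-q_S(z)\|_{L^1}\le\varepsilon .$$
Moreover:

1. For $\mathcal A_0,\mathcal A,\mathcal L$, we have $\log D\le(\kappa+o(1))\,\ell(\varepsilon)$.
2. For $\mathcal S_s$ and any $0<r<s/(d+1)$, one can take $D\le C\varepsilon^{-1/r}$.
3. For $\mathcal A_0,\mathcal L$ and $G\in E_\varepsilon$, the map $\lambda\mapsto G(\lambda u,t)$ is a polynomial on $[-1,1]$ of degree $O(L/\log L)$.

The features are explicit iterated integrals of functions of the control. They are constructed in Appendices A.3 and A.4.

### 3.2 Proposed Estimator

**Design.** A probability measure $\mathbb P_c$ on $\mathcal Z$ has *leverage at most $B$* if
$$\sup_{z\in\mathcal Z}G(z)^2\le B\,\|G\|^2_{L^2(\mathbb P_c)}\qquad\text{for all }G\in E_\varepsilon .$$
By the Kiefer–Wolfowitz theorem, every compact spanning subset of $\mathbb R^D$ carries a finitely supported measure with leverage $D$ for linear functions. Apply this to the closure of the set of feature vectors, and move the atoms slightly. This gives a design on $\mathcal Z$ with $B=2D$, which we use unless stated otherwise.

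**Estimator.** Let $\phi=(\phi_1,\dots,\phi_D)$ be an orthonormal basis of $E_\varepsilon$ in $L^2(\mathbb P_c)$. Draw $z_1,\dots,z_K$ independently from $\mathbb P_c$, and set
$$\hat C=\frac1K\sum_k\phi(z_k)\phi(z_k)^\top,\qquad \alpha_k(z)=\frac1K\phi(z)^\top\hat C^{-1}\phi(z_k),\qquad \hat p_z=\sum_k\frac{\alpha_k(z)}Q\sum_i\delta_{X_{ki}} .$$
For a Borel function $f:\mathbb R^n\to\mathbb R$, we measure the error of the signed measure $\hat p_z$ by
$$\mathcal E_f\triangleq\sup_{z\in\mathcal Z}\ \sup_{y\in\mathbb R}\big|\hat p_z(\{f\le y\})-\mathbb P(f(X^z)\le y)\big| .$$

**Proposition 3 (Error of the estimator).** Let $\delta\in(0,1)$ and $K\ge8B\log(2D/\delta)$. With probability at least $1-\delta/2$, the pairs $(z_k,\alpha_k)$ form a universal formula of accuracy $(1+\sqrt{2B})\varepsilon$, and $\sum_k\alpha_k(z)^2\le2B/K$ for all $z$. For each system and each $f$, with probability at least $1-\delta$,
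$$\mathcal E_f\le(1+\sqrt{2B})\,\varepsilon+\sqrt{2BD/N}\,\big(4+\sqrt{\log(2/\delta)}\big).$$

## 4 Learning Guarantees

### 4.1 Number of Experiments

**Theorem 4 (Number of experiments).** The following hold as $\varepsilon\to0$.

1. For $\mathcal C\in\{\mathcal A_0,\mathcal A,\mathcal L\}$, we have $\log K^*_{\mathcal C}(\varepsilon)\le(\kappa+o(1))\,\ell(\varepsilon)$. In particular, $K^*_{\mathcal C}(\varepsilon)\le\varepsilon^{-o(1)}$.
2. For every $n\ge2$, $d\ge1$ and $\Lambda\ge1$,
$$\log K^*_{\mathcal A_0}(\varepsilon)=(4+o(1))\,\ell(\varepsilon).$$
The lower bound already holds with $a=I_n$. For a suitable cost $f$, it also holds for all deterministic adaptive algorithms that approximate $F_{S,f}$ uniformly within $\varepsilon$ from $K$ of its values, each given to any prescribed positive precision.
3. For $1/2<r<s/(d+1)$,
$$c\,\varepsilon^{-(d+1)/s}\le K^*_{\mathcal S_s}(\varepsilon)\le C\,\varepsilon^{-1/(r-1/2)} .$$

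*Sketch of proof.* Consider $\mathcal A_0$. The density is a series whose $k$-th term describes $k$ interactions with the coefficients and has size about $k^{-k/2}$. Only $k\lesssim2L/\log L$ matters. The dependence on the time between two interactions is analytic. Typically it must be resolved on about $\log L$ dyadic scales, with polynomials of degree about $\log L$. This leaves $(\log L)^{2k}$ features, whose logarithm is $4\ell(\varepsilon)$.

For the lower bound, signed combinations of controls turn Brownian motion into a random walk with sharply prescribed step lengths. Each of its $k$ steps can take $(\log k)^{2-o(1)}$ lengths, and suitable systems detect which were chosen. ∎

**Remark 5 (Comparison with Fokker–Planck matching).** For controls valued in a cube, the Sobolev coefficients of Brogat-Motte et al. (2024) lie in $\mathcal S_{2\nu+1}$. Part 3 then gives the error $K^{-(2\nu+1)/(d+1)+1/2}$, up to an arbitrarily small loss in the exponent, over all measurable controls. This exponent exceeds theirs as soon as $2\max(m,n+1)\ge d+1$. If $\mu$ has a density of $L^2$ norm at most $\Lambda$, the same holds in their $L^2$ norm, because our kernel bounds are Gaussian in $x-y$.

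A universal formula also certifies fitted coefficients. If a model in the class matches the $K$ true densities within $\eta$, then it matches all of them within $\sqrt{2B}\,\eta+2(1+\sqrt{2B})\varepsilon$.

### 4.2 Number of Trajectories

A *cost-only learner* knows $f$ and chooses experiments sequentially, possibly at random. For each it observes $f(X^z)$ on a fresh trajectory, and at the end it returns a function $\hat F$. Let $N^*(\varepsilon)$ be the least $N$ such that, for every cost $f$, some such learner using $N$ trajectories satisfies
$$\sup_{S\in\mathcal A_0}\ \sup_{z\in\mathcal Z}\mathbb P\big(|\hat F(z)-F_{S,f}(z)|>\varepsilon\big)\le\tfrac14 .$$

**Theorem 6 (Number of trajectories).** For every $n\ge2$,
$$N^*(\varepsilon)=\varepsilon^{-2}\exp\big((4+o(1))\,\ell(\varepsilon)\big).$$
The upper bound is attained without adaptivity.

Estimating the cost of one control already takes order $\varepsilon^{-2}$ trajectories. A dataset that serves every control is larger only by a subpolynomial factor.

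### 4.3 Uniform-in-Control and CVaR Learning Rates

Optimizing over controls requires the bound to hold for all $z$ on a single event.

**Theorem 7 (Uniform-in-control learning rates).** Fix a system, a Borel function $f$, and $\delta\in(0,1)$.

1. For $\mathcal A_0,\mathcal A,\mathcal L$, take $\varepsilon=N^{-1/2}$, so that $D\le N^{o(1)}$. If $K\ge16D\log(2D/\delta)$, then with probability at least $1-\delta$,
$$\mathcal E_f\le\exp\big((\kappa+o(1))\,\ell(N^{-1/2})\big)\sqrt{\frac{\log(2/\delta)}N}=N^{-1/2+o(1)}\sqrt{\log(2/\delta)} .$$
2. For $\mathcal S_s$, $1/2<r<s/(d+1)$, and a suitable $\varepsilon$, with probability at least $1-\delta$,
$$\mathcal E_f\le C\Big(\frac{\log(2K/\delta)}K\Big)^{r-1/2}+C\sqrt{\log(2/\delta)}\;N^{-\frac12+\frac1{2r+1}} .$$

For $0\le f\le1$ and $\rho\in(0,1]$, the Conditional Value at Risk is
$$\mathrm{CVaR}_\rho(f(X^z))=\min_{\eta\in[0,1]}\Big\{\eta+\frac1\rho\int_\eta^1\big(1-\mathbb P(f(X^z)\le y)\big)\,dy\Big\}.$$
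The case $\rho=1$ is the expected cost. Define $\widehat{\mathrm{CVaR}}_\rho(z)$ by substituting $\hat p_z(\{f\le y\})$ for the probability. The next statement follows directly from this formula.

**Corollary 8 (Risk-averse control).** For all $z$,
$$\big|\widehat{\mathrm{CVaR}}_\rho(z)-\mathrm{CVaR}_\rho(f(X^z))\big|\le\mathcal E_f/\rho .$$
A control that minimizes $\widehat{\mathrm{CVaR}}_\rho(\cdot,1)$ within $\eta$ is therefore optimal for the true system, among all controls in $\mathcal H$, within $\eta+2\mathcal E_f/\rho$.

### 4.4 Restricted Experiments and Feedback

**Corollary 9 (Small training controls).** Fix $\lambda\in(0,1]$. For $\mathcal A_0$ and $\mathcal L$, there is a design supported on controls with $\|u\|_\infty\le\lambda$ whose leverage is at most $De^{o(\ell(\varepsilon))}$. With this design and $K\ge8B\log(2D/\delta)$, the upper bounds of Theorems 4, 6 and 7 hold over all of $\mathcal Z$, with the same constant $4$.

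**Corollary 10 (Arbitrary sampling distribution).** Consider $\mathcal A_0$, $\mathcal A$ or $\mathcal L$, and a cost $f$. Let $Q=1$, and let the $z_k$ be drawn independently from any unknown law $\mathbb P_c$ on $\mathcal Z$. Let $\hat F$ be the least-squares fit of the observed costs in $E_{N^{-1/2}}$, truncated to $[-1,1]$. Then $\mathbb E\|\hat F-F_{S,f}\|^2_{L^2(\mathbb P_c)}\le N^{-1+o(1)}$, uniformly in $\mathbb P_c$.

**Remark 11 (State-dependent controls).** Let $\pi_1,\dots,\pi_J$ be bounded Borel feedback laws. Under the policies $\sum_ju_j(t)\pi_j(x)$, a system of $\mathcal A_0$ is again a system of $\mathcal A_0$, with $J$ inputs and a larger $\Lambda$. The upper bounds thus cover arbitrary time-varying gains on a finite dictionary of possibly discontinuous feedbacks.

## 5 Conclusion

For autonomous control-affine elliptic SDEs, predicting the effect of all open-loop controls costs only a subpolynomial factor more than predicting the effect of one. For control in the drift, we determined this factor to leading order in its logarithm.

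The results have several limitations. They are asymptotic, and $\ell(\varepsilon)/L$ decays very slowly, which Theorem 4 shows to be unavoidable. Outside $\mathcal L$, the lower-order terms depend on $n$. The lower bounds concern universal formulas and learners that observe costs, and do not cover nonlinear procedures that see the full state. We do not address the cost of optimizing over controls.

Three gaps remain: the exact constant for controlled diffusion, the loss of $1/2$ in the rate for $\mathcal S_s$, and the constant in Theorem 6 when accuracy is required simultaneously for all $z$. By Theorems 6 and 7, the last lies between $4$ and $8$.

## Appendix A. Proofs

### A.1 Notation and Organization of the Proofs

A *step* is a triple $e=(u,t',t)$ with $0\le t'<t\le1$. Its length is $\tau=t-t'$, and its *scale* is the number $h=2^{-j}$, $j\ge0$, with $h/2<\tau\le h$. We write $g(\Sigma,\cdot)$ for the centered Gaussian density with covariance $\Sigma$. For a function space $E$ and a vector space $\mathbb X$, the space $E\otimes\mathbb X$ consists of the finite sums $\sum_i\phi_i(\cdot)x_i$.

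Under Assumption 1, $\mathbb A$ is the algebra of Borel kernels with norm $\sup_x\int|H(x,y)|\,dy$. For $\mathcal L$, it is the algebra of bounded operators on $L^2(\pi)$, and we set $\beta=1$. In both cases the functional $\mu H:f\mapsto\mu(Hf)$ has a density of $L^1$ norm at most $\Lambda\|H\|$.

Sections A.2 to A.4 prove Lemma 2, and Section A.5 deduces the upper bounds. Sections A.6 and A.7 prove the lower bounds.

### A.2 Series Representation of the Density

Under Assumption 1, set $\Sigma_e(y)=\int_{t'}^ta(\tilde t,y,u(\tilde t))\,d\tilde t$ and $v=u(t')$. Define
$$Z_e(x,y)=g(\Sigma_e(y),x-y),$$
$$H_e(x,y)=\Big[\tfrac12\big(a(t',x,v)-a(t',y,v)\big):\nabla_x^2+b(t',x,v)\cdot\nabla_x\Big]Z_e(x,y).$$
For $\mathcal L$, let $P_\tau$ be the semigroup of $\Delta-\nabla\Phi\cdot\nabla$, and set $Z_e=P_\tau$ and $H_e=b(\cdot,v)\cdot\nabla P_\tau$.

**Lemma 12 (Parametrix series).** With $t_0=0$, $t_{k+1}=t$ and $e_i=(u,t_i,t_{i+1})$,
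$$p_S(u,t)=\sum_{k\ge0}\int_{0<t_1<\dots<t_k<t}\mu Z_{e_0}H_{e_1}\cdots H_{e_k}\,dt_1\cdots dt_k .\tag{2}$$

*Proof.* Let $\mu_t$ be the law of $X(t)$, and let $f\in C_c^\infty$. First suppose Assumption 1 holds, and set $\psi(t',x)=Z_ef(x)$.

For $t'$ bounded away from $t$, the function $\psi$ has bounded spatial derivatives. It is absolutely continuous in $t'$, with a bounded derivative that is Lipschitz in $x$. Itô's formula therefore applies. Since $\partial_\Sigma g=\frac12\nabla^2g$,
$$\big(\partial_{t'}+\tfrac12a:\nabla^2+b\cdot\nabla\big)\psi=H_ef .$$
Gaussian bounds and the Hölder condition give $\|Z_e\|\le C$ and $\|H_e\|\le C\tau^{\beta/2-1}$. Replacing $\Sigma_e(y)$ by $\Sigma_e(x)$ changes $Z_e$ by $O(\tau^{\beta/2})$ in norm, so $\psi(t',\cdot)\to f$ uniformly as $t'\uparrow t$. We obtain the identity of measures
$$\mu_t=\mu Z_{(u,0,t)}+\int_0^t\mu_{t'}H_{(u,t',t)}\,dt' .$$
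After $k$ iterations, the remainder has total variation at most $C^k/\Gamma(1+k\beta/2)\to0$. This proves (2), and shows that $\mu_t$ has a density.

For $\mathcal L$, Itô's formula applied to $P_{t-t'}f$ gives the same identity. By the Bismut formula (Elworthy and Li, 1994), $\nabla P_\tau$ is a kernel of total variation at most $C_\Phi\tau^{-1/2}$, so the remainder again tends to zero. The constant $C_\Phi$ is not used again. ∎

### A.3 Expansion of One Step

**Lemma 13 (One-step expansion).** Fix $0<\gamma<\beta/2$. There is a countable family of spaces $E_\iota$ of bounded measurable functions of the step, with bounds $D_\iota\ge\max(1,\dim E_\iota)$ and weights $w_\iota$, all independent of the system, such that for every system in the class
$$Z_e=\sum_\iota Z^\iota_e,\qquad H_e=\sum_\iota H_e^\iota,\qquad Z^\iota,H^\iota\in E_\iota\otimes\mathbb A,\qquad \|Z_e^\iota\|,\|H_e^\iota\|\le w_\iota\tau^{\gamma-1}.$$

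1. For $\mathcal A_0,\mathcal A,\mathcal L$, we have $\sum_\iota D_\iota w_\iota^\theta\le C\theta^{-\omega}$ for all $\theta\in(0,1]$, where $\omega=d+2$ for $\mathcal A$ and $\omega=2$ otherwise. For $\mathcal A_0$ and $\mathcal L$, the functions in $E_\iota$ are affine in $u$.
2. For $\mathcal S_s$, given $r<s/(d+1)$ and $\theta\in(0,1)$, the family can be chosen so that $\sum_\iota(D_\iota^rw_\iota)^\theta<\infty$.

*Proof.* **1. Taylor expansion in the covariance.** For a function $\varphi$ of $(t,v)$, write
$$\bar\varphi(e)=h^{-1}\int_{t'}^t\varphi(\tilde t,u(\tilde t))\,d\tilde t .$$
Then $\Sigma_e=h\bar a(e)$, and $\bar a(e)$ takes values in $\mathcal K=\{A:(2\Lambda)^{-1}I\preceq A\preceq\Lambda I\}$. On a small neighborhood of $\mathcal K$ in the complex symmetric matrices, of radius $\varrho$, we have $\operatorname{Re}A^{-1}\succeq cI$. There, $A\mapsto g(hA,w)$ is holomorphic, and
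$$|\nabla_w^ig(hA,w)|\le Ch^{-(n+i)/2}\exp(-c|w|^2/h),\qquad i\le2 .$$
By Cauchy's formula on a polydisc of radii $\varrho/q$, the $q$-linear Taylor coefficient at a point of $\mathcal K$ obeys the same bound multiplied by $(q/\varrho)^q/q!\le C_0^q$, where $C_0=3/\varrho$.

Fix a reference step $e^0$ of scale $h$, and expand at $A=\bar a(e^0)(y)$ for each $y$. If $e$ has scale $h$ and $R=\bar a(e)-\bar a(e^0)$ satisfies $C_0\|R\|_\infty\le1/2$, then
$$Z_e=\sum_{q\ge0}Z^{(q)}[R,\dots,R],\qquad H_e=\sum_{q\ge0}H^{(q)}[R,\dots,R;\,c(t',u(t'))].$$
The maps $Z^{(q)}$ and $H^{(q)}$ take values in $\mathbb A$, do not depend on $e$, and are linear in each argument. Integrating the Gaussian bounds gives
$$\|Z^{(q)}[R_1,\dots,R_q]\|\le C\prod_iC_0\|R_i\|_\infty,\qquad \|H^{(q)}[R_1,\dots,R_q;c]\|\le Ch^{\beta/2-1}\|c\|\prod_iC_0\|R_i\|_\infty .\tag{3}$$
We will also use
$$1\le h^{\beta/2-1}\le2^{-j(\beta/2-\gamma)}\tau^{\gamma-1}.\tag{4}$$

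**2. The class $\mathcal A$.** Here $\bar a(e)=\sum_{i=0}^dm_i(e)a_i$, where $m(e)=h^{-1}\int_{t'}^t(1,u)\in[-1,1]^{d+1}$, and $\|c_i\|\le\Lambda$ for each $i$. Partition the steps of each scale into a bounded number of *cells*, according to the cube of a fixed grid that contains $m(e)$. Choose a reference step $e^0$ in each cell. For a fine enough grid, $C_0\|R\|_\infty\le1/2$ on every cell, for every system.

Take $\iota=(j,\text{cell},q)$, and let $Z^\iota,H^\iota$ be the $q$-th Taylor terms multiplied by the indicator of the cell. Let $E_\iota$ be spanned by the products of this indicator, a monomial of degree $q$ in $m(e)-m(e^0)$, and one of $1,u_1(t'),\dots,u_d(t')$. By (3) and (4), we may take
$$D_\iota=(d+1)(q+1)^d,\qquad w_\iota=C\,2^{-q}\,2^{-j(\beta/2-\gamma)} .$$
In $\sum D_\iota w_\iota^\theta$, the sum over $j$ contributes $C/\theta$ and the sum over $q$ contributes $C\theta^{-d-1}$.

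**3. The class $\mathcal A_0$.** Now $\bar a(e)=(\tau/h)a_0$. Repeat Step 2 with cells and monomials in the single variable $\tau/h$. Then $D_\iota=d+1$, the functions in $E_\iota$ are affine in $u$, and $\omega=2$.

**4. The class $\mathcal L$.** The generator is self-adjoint on $L^2(\pi)$, with Dirichlet form $\|\nabla f\|_{L^2(\pi)}^2$. By the spectral theorem, $P_\zeta$ and $\nabla P_\zeta$ are holomorphic on $\operatorname{Re}\zeta>0$, with norms at most $1$ and $(\operatorname{Re}\zeta)^{-1/2}$. Expand them at $3h/4$, using the disc of radius $h/2$. Since $|\tau-3h/4|\le h/4$, the $q$-th terms have norm at most $2^{1-q}h^{-1/2}$. We conclude as in Step 3, with constants depending only on $d,\Lambda,\gamma$.

**5. The class $\mathcal S_s$.** Let $\mathcal P_l$ be the space of piecewise polynomials of degree less than $s$ on the $l$-th dyadic partition of $[0,1]\times V$. Its dimension is $d_l\le C2^{l(d+1)}$. Differences of piecewise Taylor polynomials give
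$$c=\sum_{l\ge0}c^{(l)},\qquad c^{(l)}\in\mathcal P_l\otimes\mathbb B,\qquad \sup\|c^{(l)}\|\le C2^{-ls}.$$
Fix $l_0$ and a basis $(\varphi_i)$ of $\mathcal P_{l_0}$. Define cells by a grid of mesh $\eta$ for the bounded vector $(\bar\varphi_i(e))_i$. On a cell, write $R=\sum_{l\ge l_0}R_l$, where $R_l=\bar a^{(l)}(e)-\bar a^{(l)}(e^0)$ for $l>l_0$, and $R_{l_0}$ collects all levels up to $l_0$.

Each $R_l$ is a combination of $d_l$ scalar functions of $e$ that do not depend on the system. Also $\|R_l\|_\infty\le\epsilon_l$, with $\epsilon_l=C2^{-ls}$ for $l>l_0$ and $\epsilon_{l_0}=C(l_0)\eta$. Since $r(d+1)<s$, we can choose $l_0$ large, and then $\eta$ small, so that
$$\sum_{l\ge l_0}(C_0d_l^r\epsilon_l)^\theta\le\tfrac12 .\tag{5}$$
This also ensures $C_0\|R\|_\infty\le1/2$.

Expand the multilinear maps, with indices $\iota=(j,\text{cell},l',l_1,\dots,l_q)$. Here $l'$ is the level of the argument $c$, and the terms of $Z$ are assigned to $l'=0$. By (3) and (4), we may take
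$$D_\iota=d_{l'}\prod_id_{l_i},\qquad w_\iota=C\,2^{-j(\beta/2-\gamma)}2^{-l's}\prod_iC_0\epsilon_{l_i}.$$
In $\sum(D_\iota^rw_\iota)^\theta$, the sums over $j$ and $l'$ are geometric. By (5), the sum over $q$ and $l_1,\dots,l_q$ is at most $2$. ∎

### A.4 Proof of Lemma 2

Insert Lemma 13 into (2). Since $\sum w_\iota<\infty$, this gives an absolutely convergent expansion $p_S=\sum_Ip_I$ over words $I=(\iota_0,\dots,\iota_k)$. We have $p_I\in E_I\otimes L^1$, where $E_I$ is spanned by the features
$$(u,t)\mapsto\int_{0<t_1<\dots<t_k<t}\prod_{i=0}^k\varphi_i(e_i)\,dt_1\cdots dt_k,\qquad\varphi_i\in E_{\iota_i}.$$
Thus $\dim E_I\le D_I\triangleq\prod_iD_{\iota_i}$. The Dirichlet integral
$$\int\prod_{i=0}^k(t_{i+1}-t_i)^{\gamma-1}\,dt_1\cdots dt_k=\frac{t^{(k+1)\gamma-1}\,\Gamma(\gamma)^{k+1}}{\Gamma((k+1)\gamma)}$$
yields
$$\sup_z\|p_I(z)\|_{L^1}\le W_I\triangleq\frac\Lambda{t_*}\,\frac{\Gamma(\gamma)^{k+1}}{\Gamma((k+1)\gamma)}\prod_{i=0}^kw_{\iota_i}.$$
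We define $E_\varepsilon$ as the sum of the spaces $E_I$ over a finite set of retained words, and $q_S$ as the corresponding partial sum.

**Parts 1 and 3.** Fix $\gamma'<\gamma$, and let $k_*=\lceil L/(\gamma'\log L)\rceil$. By Stirling's formula, for small $\varepsilon$ the words with $k>k_*$ have total weight at most
$$\sum_{k>k_*}\frac{C^{k+1}}{\Gamma((k+1)\gamma)}=\exp\big(-(\gamma/\gamma'+o(1))L\big)\le\frac\varepsilon2 .$$
Let $\theta=1/\log L$. By Lemma 13, the other words satisfy
$$\sum_{k\le k_*}D_IW_I^\theta\le\Omega\triangleq C(k_*+1)(C\theta^{-\omega})^{k_*+1},\qquad\log\Omega=\big(\omega/\gamma'+o(1)\big)\ell(\varepsilon).$$
Among them, retain those with $W_I>\eta\triangleq(\varepsilon/2\Omega)^{1/(1-\theta)}$. The rest have total weight at most $\Omega\eta^{1-\theta}=\varepsilon/2$. The retained words satisfy $\sum D_I\le\Omega\eta^{-\theta}$, so
$$\log D\le\log\Omega+O(L/\log L)=\big(\omega/\gamma'+o(1)\big)\ell(\varepsilon).$$
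Since $\gamma'<\beta/2$ is arbitrary and $2\omega/\beta=\kappa$, part 1 follows. For $\mathcal A_0$ and $\mathcal L$, each retained feature has degree at most $k_*+1$ in $u$. This is part 3.

**Part 2.** The Gamma factor and Lemma 13 give
$$\sum_I(D_I^rW_I)^\theta\le\sum_kC^{k+1}\,\Gamma((k+1)\gamma)^{-\theta}<\infty .$$
Retain the words with $W_I>\eta$. There are at most $C\eta^{-\theta}$ of them, and each has $D_I\le C\eta^{-1/r}$. The rest have total weight at most $C\eta^{1-\theta}$. Hence $D\le C\varepsilon^{-(1/r+\theta)/(1-\theta)}$. Since $\theta>0$ and $r<s/(d+1)$ are arbitrary, part 2 follows. ∎

### A.5 Proofs of the Upper Bounds

**Proof of Proposition 3.** The leverage bound means that $|\phi(z)|^2\le B$ on $\mathcal Z$. The matrix Chernoff inequality (Tropp, 2012) gives
$$\mathbb P\big(\lambda_{\min}(\hat C)\le\tfrac12\big)\le D\exp(-K/8B)\le\delta/2 .$$
Condition on a draw outside this event. Then $\sum_k\alpha_k(z)^2=K^{-1}\phi(z)^\top\hat C^{-1}\phi(z)\le2B/K$, so $\sum_k|\alpha_k(z)|\le\sqrt{2B}$. Moreover $\sum_k\alpha_k(z)G(z_k)=G(z)$ for all $G\in E_\varepsilon$. The formula is therefore exact on $q_S$, and its error on $p_S$ is at most $(1+\sqrt{2B})\varepsilon$.

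Set $v_k=N^{-1}\hat C^{-1/2}\phi(z_k)$, so that $\sum_{k,i}|v_k|^2=D/N$. The sampling error at $(z,y)$ equals $\langle\hat C^{-1/2}\phi(z),\Xi(y)\rangle$, where
$$\Xi(y)=\sum_{k,i}v_k\big(\mathbf 1\{f(X_{ki})\le y\}-\mathbb P(f(X_{ki})\le y)\big).$$
It is thus at most $\sqrt{2B}\sup_y|\Xi(y)|$ in absolute value.

Symmetrize with random signs, and order the terms by the value of $f(X_{ki})$. The supremum is then bounded by the maximum of a martingale, and Doob's inequality gives $\mathbb E\sup_y|\Xi(y)|\le4\sqrt{D/N}$. Changing $X_{ki}$ changes the supremum by at most $|v_k|$. McDiarmid's inequality completes the proof. ∎

**Upper bounds in Theorems 4 and 6.** Use the features $E_{\varepsilon'}$, with $B=2D$ and $K=\lceil16D\log4D\rceil$. Proposition 3 shows that a formula of accuracy $3\sqrt D\,\varepsilon'$ exists.

For $\mathcal A_0,\mathcal A,\mathcal L$, take $\varepsilon'=\varepsilon e^{-\kappa\ell(\varepsilon)}$. Then $\ell(\varepsilon')\sim\ell(\varepsilon)$, and the accuracy is at most $\varepsilon/2$ for small $\varepsilon$. For $\mathcal S_s$, take $\varepsilon'=c\,\varepsilon^{r/(r-1/2)}$, and absorb $\log D$ by slightly increasing $r$.

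For Theorem 6, fix such a formula and replace each $F_{S,f}(z_k)$ by an empirical mean. The variance is at most $4D/N$. By Chebyshev's inequality, any multiple $N\ge64D/\varepsilon^2$ of $K$ suffices. ∎

**Proof of Theorem 7.** With $B=2D$, Proposition 3 gives
$$\mathcal E_f\le C\big(\sqrt D\,\varepsilon+D\sqrt{\log(2/\delta)/N}\big).$$
Part 1 follows from Lemma 2. For part 2, choose $\varepsilon$ so that $\varepsilon^{-1/r}$ is a small constant times $\min\{K/\log(2K/\delta),\,N^{1/(2r+1)}\}$. ∎

**Proof of Corollary 9.** By Chebyshev's inequality for polynomials, a polynomial $P$ of degree $q$ satisfies $|P(1)|\le(2/\lambda)^q\max_{[-\lambda,\lambda]}|P|$. By part 3 of Lemma 2, the supremum of $|G|$ on $\mathcal Z$ is therefore at most $e^{O(L/\log L)}$ times its supremum on the restricted experiments. Take the Kiefer–Wolfowitz design on the restricted set, and apply Proposition 3 as above. ∎

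**Proof of Corollary 10.** Consider regression with responses in $[-1,1]$. By Györfi et al. (2002, Theorem 11.3), truncated least squares in a $D$-dimensional space has risk at most $CD\log(eN)/N$ plus eight times the squared approximation error, for every design law. Apply Lemma 2. ∎

### A.6 A Large Ball of Responses

**Lemma 14 (Inscribed ball).** Let $n\ge2$. For small $\varepsilon$, there are a cost $f$ and a linear space $\mathcal G$ of bounded functions on $\mathcal Z$, with
$$\log\dim\mathcal G\ge(4-o(1))\,\ell(\varepsilon),$$
such that every $G\in\mathcal G$ with $\|G\|_\infty\le4\varepsilon$ is a uniform limit of responses $F_{S,f}$, with $S\in\mathcal A_0$ and $a=I_n$. Moreover, for each $\eta>0$ there is a $\{\pm1\}$-valued cost $f_\eta$ such that every such $G$ is uniformly within $\eta$ of some $F_{S,f_\eta}$.

*Proof.* We use two state coordinates and one input. For a Borel function $\psi:\mathbb R\to[-1,1]$ with bounded support, consider
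$$dX=u(t)\psi(Y)\,dt+dW_1,\qquad dY=dW_2,\qquad X(0)=Y(0)=0 .$$
Then $X(1)=J+W_1(1)$, where $J=\int_0^1u(t)\psi(Y(t))\,dt$ satisfies $|J|\le1$ and is independent of $W_1$. Let $k$ be a large odd integer. Asymptotic notation refers to $k\to\infty$.

**1. A cost that isolates the $k$-th moment.** Let $\mathrm{He}_k(x)=\mathbb E(x+\sqrt{-1}\,W_1(1))^k$ be the Hermite polynomial. It satisfies $\mathbb E\,\mathrm{He}_k(x+W_1(1))=x^k$ and $|\mathrm{He}_k(x)|\le(|x|+\sqrt k)^k$. With $x_k=\sqrt k\log k$, set
$$f(x)=(2x_k)^{-k}\,\mathrm{He}_k(x)\,\mathbf 1\{|x|\le x_k\}.$$
This is an odd cost depending on $X$ only. Let $F_\psi$ be its response. By Cauchy–Schwarz, the truncation changes $\mathbb E\,\mathrm{He}_k(X(1))$ by at most $2(4\sqrt k)^ke^{-(x_k-1)^2/4}$. Hence, uniformly in $u$ and $\psi$,
$$(2x_k)^kF_\psi(u,1)=\mathbb E J^k+O\big(e^{-k\log^2k/5}\big).\tag{6}$$

Let $\mathcal F$ be the convex hull of the functions $F_\psi$. It is symmetric, since $F_{-\psi}=-F_\psi$. Every element $\sum_i\lambda_iF_{\psi_i}$ of $\mathcal F$ is a uniform limit of responses. Indeed, take $\psi=\sum_i\psi_i(\cdot-iA)$, start $Y$ at $iA$ with probability $\lambda_i$, and let $A\to\infty$.

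**2. A concentrated signed mixture of Gaussians.** Let $m$ be the largest odd integer below $\log k/\log\log k$, and let $T_m$ be the Chebyshev polynomial. Since $|T_m(x)|=|\sin(m\arcsin x)|$, on $[-1,1]$ we have
$$\tfrac2\pi\,m\,\mathbf 1\{|x|\le1/m\}\le|T_m(x)/x|\le\min(m,1/|x|).$$
The polynomial $P(w)=w\,\big(T_m(2w-1)/(2w-1)\big)^2$ is nonnegative on $[0,1]$ and vanishes at $0$. It has degree $2m-1$, and the absolute values of its coefficients sum to at most $C^m$.

Substitute $w=2^{-y^2}$. The function $2w-1$ then has simple zeros at $y=\pm1$ and is bounded away from zero elsewhere, so $\int P(2^{-y^2})\,dy\le Cm$. On $[1,1+\frac1{3m}]$ we have $|2w-1|\le1/m$, so $P(2^{-y^2})\ge cm^2$. Normalizing, we obtain a probability density $\chi$ such that, with $\sigma_0^2=1/(2\log2)$,
$$\chi=\sum_{l=1}^{2m-1}c_l\,g(\sigma_0^2/l,\cdot),\qquad\sum_l|c_l|\le C^m=k^{o(1)},\qquad\int_1^{1+1/(3m)}\chi\ge c .\tag{7}$$

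**3. Random walks with prescribed step lengths.** For $1\le j\le m^2$, set
$$\Delta_j=\frac{(1+1/m)^{-j}}{2\sqrt k},\qquad I_j=\Big[\Delta_j,\big(1+\tfrac1{3m}\big)\Delta_j\Big],\qquad\xi=\frac{\Delta_{m^2}}{20m},\qquad h=\frac{\xi^2}2 .$$
Since $e^m=k^{o(1)}$, we have $\xi=k^{-1/2-o(1)}$ and $h=k^{-1-o(1)}$. The $3\xi$-neighborhoods of the intervals $I_j$ are disjoint and lie in $(0,\infty)$.

For $\mathbf j\in\{1,\dots,m^2\}^k$ and $\mathbf l\in\{1,\dots,2m-1\}^k$, define
$$s_0=0,\qquad s_i=s_{i-1}+h+\sigma_0^2\Delta_{j_i}^2/l_i,\qquad c_{\mathbf l}=\prod_ic_{l_i}.$$
The intervals $[s_i,s_i+h)$, $1\le i\le k$, are disjoint and lie in $[0,1]$. Let $U_0=0$, and let $U_1,\dots,U_k$ be uniform on $[0,h]$, independent of each other and of $Y$. Set
$$\Pi_{\mathbf j}=\sum_{\mathbf l}c_{\mathbf l}\,\mathrm{Law}\big(Y(s_1+U_1),\dots,Y(s_k+U_k)\big).$$

Although the coefficients have both signs, $\Pi_{\mathbf j}$ is a probability measure. To see this, condition on $U$. The sum factorizes over the increments, and by (7) the $i$-th factor is
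$$\Delta_{j_i}^{-1}\chi(\cdot/\Delta_{j_i})*g(h+U_i-U_{i-1},\cdot).$$
This is a probability density. Its Gaussian part has variance at most $\xi^2$, so it gives mass at least an absolute constant $c_*>0$ to the $\xi$-neighborhood of $I_{j_i}$.

**4. A substochastic matrix with a large diagonal.** Partition $\mathbb R^k$ into boxes $B=B_1\times\dots\times B_k$ using the grid $\xi\mathbb Z$. Let $\mathcal B_{\mathbf j}$ be the family of boxes containing a point $y$ such that each $y_i-y_{i-1}$ lies within $\xi$ of $I_{j_i}$, where $y_0=0$.

At every point of such a box, the increments lie within $3\xi$ of the same intervals. Hence $B_1<\dots<B_k$, and the families $\mathcal B_{\mathbf j}$ are disjoint. Also $|\mathcal B_{\mathbf j}|\le(C/(\xi\sqrt k))^k=k^{o(k)}$. Define
$$M_{\mathbf j\mathbf j'}=\Pi_{\mathbf j}\big(\text{the increasing rearrangement of }y\text{ lies in a box of }\mathcal B_{\mathbf j'}\big).$$
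This square matrix has size $R=m^{2k}=k^{o(k)}$, and
$$M_{\mathbf j\mathbf j'}\ge0,\qquad\sum_{\mathbf j'}M_{\mathbf j\mathbf j'}\le1,\qquad M_{\mathbf j\mathbf j}\ge c_*^k .\tag{8}$$

**5. Realizing the matrix by responses.** Fix $\mathbf j$, $\mathbf l$ and $B\in\mathcal B_{\mathbf j'}$. For independent uniform signs $\epsilon,\epsilon'\in\{\pm1\}^k$, let
$$u_{\mathbf j,\mathbf l,\epsilon}=\sum_i\epsilon_i\mathbf 1_{[s_i,s_i+h)},\qquad\psi_{B,\epsilon'}=\sum_i\epsilon'_i\mathbf 1_{B_i}.$$
Both are bounded by $1$. Expand $J^k$, multiply by $\prod_i\epsilon_i\epsilon_i'$, and average over the signs. Only the terms that use each time interval and each space interval exactly once survive. Therefore, with $\varsigma$ ranging over permutations,
$$\mathbb E\Big[J^k\prod_i\epsilon_i\epsilon'_i\Big]=k!\,h^k\sum_{\varsigma}\mathbb P\big(Y(s_i+U_i)\in B_{\varsigma(i)}\text{ for all }i\big).\tag{9}$$
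The last sum is the probability that the increasing rearrangement lies in $B$.

Define functions on $\mathcal Z$, and linear functionals on such functions, by
$$G_{\mathbf j'}=\sum_{B\in\mathcal B_{\mathbf j'}}\mathbb E_{\epsilon'}\Big[F_{\psi_{B,\epsilon'}}\prod_i\epsilon_i'\Big],\qquad \Psi_{\mathbf j}(G)=\frac{(2x_k)^k}{k!\,h^k}\sum_{\mathbf l}c_{\mathbf l}\,\mathbb E_\epsilon\Big[G(u_{\mathbf j,\mathbf l,\epsilon},1)\prod_i\epsilon_i\Big].$$
Since $k!\,h^k=k^{-o(k)}$ and $\sum|c_{\mathbf l}|\le k^{o(k)}$,
$$G_{\mathbf j'}\in k^{o(k)}\mathcal F,\qquad|\Psi_{\mathbf j}(G)|\le k^{k/2+o(k)}\|G\|_\infty .\tag{10}$$
By (6) and (9), the matrix $\tilde M=(\Psi_{\mathbf j}(G_{\mathbf j'}))$ differs from $M$ by at most $e^{-k\log^2k/6}$ in each entry, for large $k$.

**6. Counting singular values.** By (8), $\operatorname{tr}\tilde M\ge Rc_*^k/2$ and $\|\tilde M\|_F\le2\sqrt R$. Let $R'$ be the number of singular values of $\tilde M$ that are at least $c_*^k/4$. The trace is at most the sum of the singular values, so Cauchy–Schwarz gives
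$$Rc_*^k/2\le2\sqrt{RR'}+Rc_*^k/4 .$$
Thus $R'\ge(c_*m)^{2k}/64$, and $\log R'\ge(2-o(1))\,k\log\log k$.

Let $x$ range over the span of the corresponding right singular vectors, and let $\mathcal G$ consist of the functions $G_x=\sum_{\mathbf j}x_{\mathbf j}G_{\mathbf j}$. By (10),
$$|x|_1\le4c_*^{-k}\sqrt R\,|\tilde Mx|_2\le k^{k/2+o(k)}\|G_x\|_\infty .$$
Hence $\dim\mathcal G=R'$, and $\mathcal F$ contains the ball of $\mathcal G$ of some radius $k^{-k/2-o(k)}$.

**Conclusion.** Fix a small $\zeta>0$, and take $k\sim(2-\zeta)L/\log L$ odd. The radius is then $\varepsilon^{1-\zeta/2+o(1)}\ge4\varepsilon$, and $\log R'\ge(4-2\zeta-o(1))\,\ell(\varepsilon)$. Since $\zeta$ is arbitrary, the first assertion follows.

For the second, the Gaussian densities $g(t,\cdot-x)$ with $|x|\le1$ and $t\in[t_*,1]$ form a compact subset of $L^1(\mathbb R)$. The $\{\pm1\}$-valued functions are weak-\* dense in the unit ball of $L^\infty(\mathbb R)$. Some such $f_\eta$ therefore agrees with $f$ within $\eta/2$ against all these densities. Conditioning on $Y$ shows that replacing $f$ by $f_\eta$ changes the response of every system used above by at most $\eta/2$. ∎

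### A.7 Proofs of the Lower Bounds

**Theorem 4, part 2.** Let $K<\dim\mathcal G$. For any $z_1,\dots,z_K$, some $G\in\mathcal G$ with $\|G\|_\infty=4\varepsilon$ vanishes at all of them. A universal formula of accuracy $\varepsilon$ applies to every response, and hence to uniform limits of responses. It would give $\|G\|_\infty\le\varepsilon$, a contradiction.

For an adaptive algorithm, let $z_1,\dots,z_K$ be its queries when every answer is $0$. These answers are admissible for responses close enough to $G$, and for responses close enough to $-G$. No output is within $\varepsilon$ of both. ∎

**Theorem 4, part 3.** Take $a=I_n$, $X(0)=0$, and the drift $(\psi(t,v),0,\dots,0)$. The cost $\sin x_1$ has response $e^{-t/2}\sin\int_0^t\psi(\tilde t,u(\tilde t))\,d\tilde t$.

Given $K$ experiments, divide $[0,1]\times V$ into $R\ge2K$ grid cells of mesh $h\asymp K^{-1/(d+1)}$. Let $\psi=c\,h^s\sum_ix_i\varphi_i$, where the $\varphi_i$ are rescaled copies of a nonnegative smooth bump, positive at the center of its cell and supported inside it. For small $c$ and $x\in[-1,1]^R$, the system lies in $\mathcal S_s$.

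Choose $x$ to be an extreme point of the section of $[-1,1]^R$ on which the $K$ integrals vanish. At least $R-K\ge R/2$ of its coordinates equal $\pm1$. After a global sign change, at least a quarter of the time slabs contain a cell with $x_i=1$. Let $u$ pass through the center of such a cell in those slabs, and stay on $\partial V$ otherwise. Its response at time $1$ is at least $c'h^s$, while the formula predicts $0$. Hence $\varepsilon\ge c''K^{-s/(d+1)}$. ∎

**Theorem 6.** Let $N=N^*(\varepsilon)$ and $\eta=\min(\varepsilon/2,1/(6N))$, and take a successful learner for the cost $f_\eta$ of Lemma 14. For $G\in\mathcal G$ with $\|G\|_\infty\le4\varepsilon$, let $\mathbb P_G$ be the law of its transcript when each experiment $z$ returns a random sign with mean $G(z)$. This law is within $N\eta/2\le1/12$ in total variation of the law under an actual system. Thus, for every $z$,
$$\mathbb P_G\big(|\hat F(z)-G(z)|>3\varepsilon/2\big)\le1/3 .$$
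If $\|G\|_\infty=4\varepsilon$, it follows that $\mathbb P_0$ and $\mathbb P_G$ are at total variation distance at least $1/3$.

Let $\bar{\mathbb P}$ be the average law of the $N$ experiments under $\mathbb P_0$. Pinsker's inequality and the chain rule give
$$\frac29\le\mathrm{KL}(\mathbb P_0\|\mathbb P_G)=-\frac N2\int\log(1-G^2)\,d\bar{\mathbb P}\le N\|G\|^2_{L^2(\bar{\mathbb P})}.$$
We can choose such a $G$ with $\|G\|_{L^2(\bar{\mathbb P})}^2\le16\varepsilon^2/\dim\mathcal G$. This is clear if the $L^2(\bar{\mathbb P})$ seminorm is degenerate on $\mathcal G$. Otherwise, take an orthonormal basis $\phi$, a point $z$ with $|\phi(z)|^2\ge\dim\mathcal G$, and $G$ proportional to $\phi(z)^\top\phi(\cdot)$. Therefore $N\ge\dim\mathcal G/(72\varepsilon^2)$, and Lemma 14 completes the proof. ∎
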